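# Randomized black-box search directions need a linear number of Newton systems for high-accuracy linear optimization

Claude

*Autonomous unpublished manuscript*

**Abstract** Interior-point methods based on parametric kernel functions offer many search directions with a common coefficient matrix. We ask how much can be gained by choosing the direction freely. We consider all randomized algorithms that access the real constraint matrix $A\in\mathbb R^{m\times n}$ only through exact solutions of linear systems, with one matrix and $q$ right-hand sides per iteration. With $d=\min\{m,n-m\}$, such an algorithm needs $\Omega(\min\{d/q,\ \log(1/\varepsilon)/\log d\})$ iterations in the worst case to find an $\varepsilon$-optimal solution. This holds even when $A$ is well conditioned and an optimal pair is bounded by 2. For $q=1$ and $\log(1/\varepsilon)\ge d\log d$, the randomized complexity is therefore $\Theta(d)$ Newton systems. We also determine the complexity, up to constant factors, on a class of problems with sparse solutions for which an accurate approximation of $A$ is known.

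**Keywords** Linear programming, Infeasible interior-point method, Full-Newton step, Kernel function, Randomized algorithm, Lower bound

## 1. Introduction

We study the linear optimization (LO) problem

$$(\mathrm P)\quad \min\{c^Tx:\ Ax=b,\ x\ge0\}$$

together with its dual

$$(\mathrm D)\quad \max\{b^Ty:\ A^Ty+s=c,\ s\ge0\},$$

where $A\in\mathbb R^{m\times n}$ has rank $m$. A triple $(x,y,s)$ with $x,s\ge0$ is $\varepsilon$-optimal if $\|b-Ax\|$, $\|c-A^Ty-s\|$ and $x^Ts$ are at most $\varepsilon$.

The full-Newton step infeasible interior-point method (IIPM) of Roos [15] has been modified many times by changing its search direction, for instance in [12]. Bouali [4] obtains a continuum of directions from kernel functions with a parameter $p$. They all have the same iteration bound, but in the experiments of [4] the best $p$ depends on the problem. This suggests computing several directions in each iteration and selecting or combining them, possibly at random. One may hope that this freedom, with the quadratic convergence of the Newton process, gives a small iteration count however high the accuracy.

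We show that this is impossible for algorithms that see $A$ only through linear systems. On suitable problems, $T$ iterations with $q$ directions each produce only $O(T\log n)$ correct digits, until $qT$ is a constant fraction of $n$. By then the algorithm has solved, up to a constant factor, enough systems to read the whole matrix. No assumption is made on the kernel, the scaling, the step size or the neighborhood.

Earlier lower bounds are of two kinds.

- Those of Todd and Ye [17] and Allamigeon et al. [1, 2] constrain the form of the iterates or their distance to a central path.
- Oracle bounds in the sense of Nemirovski and Yudin [13] impose no such constraint. The closest ones concern products with $A$ and $A^T$. Kornowski and Shamir [11] treat deterministic algorithms for matrix games. Braverman et al. [5] prove a linear randomized bound for regression, a problem that a single linear system solves.

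A linear system is harder to analyze than a product, since its solution depends on all of $A$ and puts a determinant into the likelihood of the observations. We move the instance along a curve on which the observations stay fixed and these determinants are essentially polynomials of low degree. Markov's inequality then shows that the likelihood barely changes. This use of the inequality follows the polynomial method of query complexity [14, 3]. Sparse vectors with geometrically decreasing entries were used for lower bounds by Do Ba et al. [6].

Section 2 describes the algorithms and states the results. Section 3 constructs the hard problems and gives some technical lemmas. Section 4 analyzes one Newton step, and Section 5 derives the iteration bounds. Section 6 discusses their scope.

## 2. Newton steps for IIPMs

Throughout, $e$ is the all-one vector, $e_i$ is a unit coordinate vector, and $\|\cdot\|$ is the Euclidean or spectral norm.

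### 2.1. Directions based on kernel functions

Put $v=\sqrt{xs/\mu}$ and let $r_b^0,r_c^0$ be the initial residuals. The feasibility step of [4], for the kernel with derivative $\psi_p'(t)=t^p-t^{p-1}$, solves

$$A\Delta x=\theta\nu r_b^0,\qquad A^T\Delta y+\Delta s=\theta\nu r_c^0,\qquad s\Delta x+x\Delta s=\mu(v^p-v^{p+1}).\tag{1}$$

Changing $p$, the kernel or the update parameter $\theta$ changes only the right-hand side. The matrix $A$ enters the left-hand side only through $A\Delta x$ and $A^T\Delta y$. These are the only features that we retain.

### 2.2. Description of the algorithms

**Definition 1.** *A query of width $q$ consists of square matrices $K^0,K^1$ of order $n+m$ and of $q$ vectors $g\in\mathbb R^{n+m}$. For each $g$, the answer contains the solution $(u,y)$ of*

$$K(A)\binom uy:=K^0\binom uy+K^1\binom{Au}{A^Ty}=g,\tag{2}$$

*together with $Au$ and $A^Ty$.*

An *algorithm* receives $b$ and $c$, makes one query per iteration, and returns an output. Its queries and output are arbitrary Borel functions of its input, the earlier answers and an independent random seed. A run that submits a singular system counts as a failure.

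Additional unknowns $u'$ may appear in a nonsingular square system through a known term $K^2u'$. Indeed, $K^2$ then has independent columns. Multiplying by a basis of its left null space gives a nonsingular system (2), and $u'$ is recovered from the answer.

Thus (1), for any $q$ values of $p$, is one query. Products with $A$ or $A^T$, Newton systems with nondiagonal scaling or regularization, and systems with a simplex basis are also queries.

### 2.3. Main results

Let $\mathcal C(m,n)$ be the class of problems in which the singular values of $A$ lie in $[1,2]$ and some optimal solution satisfies $\|x^*+s^*\|_\infty\le2$. In the notation of [4, 15], $\zeta=2$ is a valid starting parameter.

**Theorem 2.** *There are absolute constants $c_1,d_0>0$ with the following property. Let $d=\min\{m,n-m\}\ge d_0$ and $0<\varepsilon<1$. Suppose that an algorithm makes at most $T$ queries of width $q$ and, on every problem in $\mathcal C(m,n)$, returns an $\varepsilon$-optimal triple with probability at least $1/2$. Then*

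$$T+1\ \ge\ c_1\min\Big\{\frac dq,\ \frac{\log(1/\varepsilon)}{\log d}\Big\}.$$

*Conversely, $\lceil d/q\rceil+2$ queries suffice to find an exact solution with probability one.*

The lower bound follows from a result in which the algorithm already knows $A$ to many digits.

Let $n=2m$ and $0<\kappa\le1$. Call $\bar A\in\mathbb R^{m\times n}$ a *$\kappa$-Kashin matrix* if its rows are orthonormal and

$$\|h\|_1\ge\kappa\sqrt n\,\|h\|\qquad\text{for all }h\in\ker\bar A\,\cup\,\operatorname{range}\bar A^T.\tag{3}$$

Kashin's theorem [9, 16] states that, for an absolute constant $\kappa>0$, such a matrix exists for every $m$.

Put $k=\lfloor\kappa^2n/16\rfloor$, and let $\mathcal A$ be the cube of matrices with $|A_{ij}-\bar A_{ij}|\le\sigma$ for all $i,j$. The class $\mathcal P(\bar A,\sigma)$ consists of the problems with $A\in\mathcal A$, $c=e$ and $b=Ax^*$, where $x^*\ge0$ has at most $k$ nonzero entries and $\|x^*\|_1\le1$. Lemma 4 shows that $x^*$ is the unique optimal solution in the range of parameters below.

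**Theorem 3.** *There are $c_0,C_0,n_0>0$, depending only on $\kappa$, with the following property. Let $n=2m\ge n_0$, let $\bar A$ be a $\kappa$-Kashin matrix, and let $0<\sigma\le n^{-20}$. Algorithms may depend on $\bar A$ and $\sigma$.*

*(i) For each $q\ge1$ there is a distribution on $\mathcal P(\bar A,\sigma)$ such that, whenever $q(T+1)\le c_0n$, the output $\hat x$ of any algorithm making at most $T$ queries of width $q$ satisfies*

$$\Pr\big(\|\hat x-x^*\|\le\sigma^{C_0(T+1)}\big)\le\tfrac14.$$

*(ii) On every problem in $\mathcal P(\bar A,\sigma)$, a deterministic algorithm attains $\|\hat x-x^*\|\le\sigma^{T/2}$ with $T$ queries of width one. Another finds $x^*$ with $\lceil m/q\rceil$ queries of width $q$.*

Hence, for $q\le c_0n/2$ and $\varepsilon\le\sigma^{2C_0}$, the randomized complexity of finding $x^*$ to within $\varepsilon$ on this class is

$$\Theta\Big(\min\Big\{\frac nq,\ \frac{\log(1/\varepsilon)}{\log(1/\sigma)}\Big\}\Big).$$

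## 3. The hard problems

Until the proof of Theorem 2, we work under the hypotheses of Theorem 3, with $n$ sufficiently large in terms of $\kappa$. We put $\rho=\kappa^2/4$ and assume $q(T+1)\le n/16$ and $q<k$.

### 3.1. Perturbed problems

Let

$$\lambda=\sigma^2,\qquad \lambda_l=\lambda^{\lceil l/q\rceil}\quad(1\le l\le k).$$

Independently and uniformly, choose $A\in\mathcal A$, indices $i_1,\dots,i_k\in\{1,\dots,n\}$ and numbers $\xi_1,\dots,\xi_k\in[1,2]$. The indices may repeat. Define

$$x^{(j)}=\sum_{l\le j}\lambda_l\xi_le_{i_l},\qquad x^*=x^{(k)}.$$

This is the distribution in Theorem 3(i). The terms of $x^*$ come in groups of $q$, each group much smaller than the preceding one. If $j$ is a multiple of $q$, then

$$\|x^*-x^{(j)}\|\le2k\lambda\lambda_j\le n\lambda\lambda_j/8.\tag{4}$$

Every $A\in\mathcal A$ satisfies $\|A-\bar A\|\le n\sigma$ and $\|A\|\le2$.

### 3.2. Some technical lemmas

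The first lemma is a standard consequence of (3); compare [10].

**Lemma 4.** *Let $A\in\mathcal A$.*

*(a) For every unit vector $y$, at least $\rho n$ indices $i$ satisfy $|y^TAe_i|\ge1/n$.*

*(b) If $x^*$ has at most $k$ nonzero entries, then for every $x\in\mathbb R^n$,*

$$\frac\kappa2\|x-x^*\|\le\frac{\|x\|_1-\|x^*\|_1}{\sqrt n}+2\|\bar A(x-x^*)\|.\tag{5}$$

*The same holds with $A$ in place of $\bar A$ and $\kappa/4$ in place of $\kappa/2$.*

*Proof.* Let $I$ be the set of coordinates where the unit vector $\bar A^Ty$ has absolute value at least $\kappa/(2\sqrt n)$. By (3), $\kappa\sqrt n\le\sqrt{|I|}+\kappa\sqrt n/2$, so $|I|\ge\rho n$. Part (a) follows from $\kappa/(2\sqrt n)-n\sigma\ge1/n$.

For (b), put $h=x-x^*$. Its component in the row space of $\bar A$ has norm $\|\bar Ah\|$. Applying (3) to the other component gives

$$\|h\|_1\ge\kappa\sqrt n\|h\|-2\sqrt n\|\bar Ah\|.$$

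With $S$ the support of $x^*$, we also have

$$\|x\|_1-\|x^*\|_1\ge\|h\|_1-2\|h_S\|_1\ge\|h\|_1-\tfrac\kappa2\sqrt n\|h\|.$$

These inequalities give (5). The last assertion follows from $2n\sigma\le\kappa/4$. □

For $1\le j\le k+1$, let $E_j$ be the matrix with columns $e_{i_1},\dots,e_{i_{j-1}}$. For a subspace $Y\subseteq\mathbb R^m$, let $\varsigma_1(Y,j)\le\varsigma_2(Y,j)\le\cdots$ be the square roots of the eigenvalues of the quadratic form $\|E_j^T\bar A^Ty\|^2$ on $Y$. Put $\varsigma_1=\infty$ if $Y=\{0\}$, and define

$$\Phi(Y,j)=\sum_{r=1}^{\dim Y}\log_n\frac{2n}{\varsigma_r(Y,j)^2+n^{-4}}.$$

**Lemma 5.** *(a) Each term of $\Phi(Y,j)$ lies in $[0,6]$, and $\Phi(Y,j)$ is nonincreasing in $j$.*

*(b) If $Y\subseteq Y'$, then $\Phi(Y,j)\le\Phi(Y',j)\le\Phi(Y,j)+6(\dim Y'-\dim Y)$.*

*(c) If $j\le k$ and $\varsigma_1(Y,j)<2n^{-2}$, then $\Phi(Y,j+1)\le\Phi(Y,j)-1$ for at least $\rho n$ values of $i_j$.*

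*Proof.* The quadratic form increases with $j$ and its eigenvalues are at most $k\le n$, which gives (a). Part (b) follows from (a) and Cauchy's interlacing theorem.

For (c), let $W$ be the matrix of the form on $Y$, plus $n^{-4}I$. It has a unit eigenvector $y$ with eigenvalue at most $5n^{-4}$. Passing from $j$ to $j+1$ multiplies $\det W$ by at least $1+(y^T\bar Ae_{i_j})^2/(5n^{-4})$. By Lemma 4(a), this factor is at least $n$ for at least $\rho n$ values of $i_j$. □

Exact answers need not have a density, so we introduce a *noisy model*. Independent centered Gaussian noise of variance $\eta^2$ is added to each coordinate of $b$, of every right-hand side in (2), and of the returned products. The algorithm does not see the noise. A query with $\det K(\cdot)$ identically zero is replaced by one with $K^0=I$ and $K^1=0$.

**Lemma 6.** *Suppose that an algorithm with $T$ queries attains $\|\hat x-x^*\|<\varepsilon$ with probability greater than $1/4$. Then, for some $\eta>0$, a deterministic algorithm with $T$ queries attains this in the noisy model with probability greater than $1/5$.*

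*Proof.* Fix a seed for which the success probability exceeds $1/4$. The algorithm is now given by $T+1$ Borel maps. By the theorems of Lusin and Tietze, there are continuous maps that agree with them along the exact run, except with probability $1/100$. Run these continuous maps in the noisy model.

Consider an instance on which the maps agree and the exact run succeeds. All systems in that run are nonsingular, and the solution of a nonsingular system depends continuously on its data. By induction on the queries, the noisy run converges to the exact run as $\eta\to0$. The success condition is open, so Fatou's lemma completes the proof. □

From now on we fix a deterministic algorithm in the noisy model. Its *transcript* $\tau_t$ consists of the observed $b$ and the first $t$ answers. Let $\varphi$ denote the density of the noise in the appropriate dimension. Given $A$ and the vector $x$ that generates $b$, the transcript has density

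$$\varphi(b-Ax)\prod|\det K(A)|\;\varphi\Big(K(A)\binom uy-g\Big)\,\varphi\Big(o-\binom{Au}{A^Ty}\Big).\tag{6}$$

The product runs over the $qt$ systems, and $o$ denotes the observed products. Each $K(\cdot)$ and $g$ is a function of the earlier part of the transcript.

Formula (6) follows by induction and a linear change of variables. At each step $(A,\tau_t)$ has a density, so the next matrix $K(A)$ is almost surely nonsingular.

## 4. Analysis of the Newton step

Let $U_t\subseteq\mathbb R^n$ and $Y_t\subseteq\mathbb R^m$ be the spans of the vectors $u$ and $y$ in $\tau_t$. Both have dimension at most $qt$.

A positive multiple $j<k$ of $q$ is *good at time $t$* if

$$\operatorname{dist}(e_{i_j},\,U_t+\operatorname{range}E_j)\ge\tfrac12\qquad\text{and}\qquad\varsigma_1(Y_t,j)\ge n^{-2}.\tag{7}$$

Let $J_t$ be the smallest good index, or $k$ if there is none. Then $J_t$ is nondecreasing in $t$. For $j<k$, the event $\{J_t=j\}$ depends only on $\tau_t$ and $i_1,\dots,i_j$.

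We first show that the algorithm knows almost nothing about the terms of $x^*$ beyond a good index. We then show that $J_t$ grows slowly.

### 4.1. A deformation that preserves the answers

The sample space at time $t$ consists of the tuples $(i,\xi,A,\tau_t)$, with law $\Pr$ and expectation $\mathbb E$. We write $\Pr_j$ and $\mathbb E_j$ when $b$ is generated from $x^{(j)}$ instead of $x^*$. Under $\Pr_j$, the *tail* $(i_l,\xi_l)_{l>j}$ is independent of all the other variables.

Let $G$ be the event that $j$ is good at time $t$. On $G$ we make the following construction. By (7), the shortest vector $w$ with

$$w\perp U_t+\operatorname{range}E_j,\qquad w^Te_{i_j}=1$$

has norm at most 2. Let $\Pi$ be the orthogonal projection onto $Y_t$. With $+$ denoting the pseudoinverse, put

$$z=x^*-x^{(j)},\qquad\gamma=-(\Pi AE_j)^+\Pi Az,\qquad\delta=z+E_j\gamma,\qquad\chi=\lambda_j\xi_j.\tag{8}$$

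Since $\|(A-\bar A)E_j\|\le n\sigma$, condition (7) shows that $\Pi AE_j$ maps onto $Y_t$, with nonzero singular values at least $n^{-2}/2$. Together with (4), this gives

$$\Pi A\delta=0,\qquad\|\gamma\|\le n^3\lambda\lambda_j,\qquad\|\delta\|\le n^4\lambda\lambda_j.\tag{9}$$

Moreover, $w^Tx^{(j)}=\chi$ and $w^T\delta=w^Tz$.

For $0\le\alpha\le n^6$, let $S_\alpha$ be the map that replaces

$$\xi_l\ \text{ by }\ \xi_l+\alpha\gamma_l/\lambda_l\quad(l<j),\qquad A\ \text{ by }\ A_\alpha=A-\frac{\alpha A\delta w^T}{\chi+\alpha w^Tz},\tag{10}$$

and leaves everything else, including the transcript, unchanged. By construction,

$$A_\alpha u=Au\ \ (u\in U_t),\qquad A_\alpha^Ty=A^Ty\ \ (y\in Y_t),\qquad A_\alpha(x^{(j)}+\alpha\delta)=Ax^{(j)}.\tag{11}$$

Thus $S_1$ inserts the tail into the solution without changing $b$ or any answer.

Let $M$ be the event that all entries of $A-\bar A$ have absolute value at most $(1-n^{-6})\sigma$ and that $\xi_l\in[1+n^{-6},2-n^{-6}]$ for $l<j$. This event does not depend on the tail.

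**Lemma 7.** *Let $t\le T$. If $F$ is a Borel function with $|F|\le1$ that vanishes outside $G$, then*

$$\big|\,\mathbb EF-\mathbb E_j[\mathbf 1_{G\cap M}\,F\circ S_1]\,\big|\le n^{-3}.$$

*Proof.* Put $\beta=w^Tz/\chi$, so that $|\beta|\le n\lambda$. By (9), the map $S_\alpha$ changes each $\xi_l$ by at most $n^9\lambda$. It changes $A$ by at most $8n^{10}\lambda\le n^{-6}\sigma$ in norm. Hence it maps $G\cap M$ into the sample space.

*The Jacobian.* Fix $i$, $\tau_t$ and $\xi_j,\dots,\xi_k$, and use $\Pi A$, $(I-\Pi)A$ and $\xi_1,\dots,\xi_{j-1}$ as coordinates. The map fixes $\Pi A$, and this coordinate determines $\gamma$ and $\delta$. It translates the $\xi_l$, and it multiplies $(I-\Pi)A$ on the right by

$$I-\frac{\alpha\delta w^T}{\chi+\alpha w^Tz}=\Big(I+\frac{\alpha\delta w^T}{\chi}\Big)^{-1}.$$

So $S_\alpha$ is injective, with Jacobian $(1+\alpha\beta)^{-(m-\dim Y_t)}$.

Its inverse satisfies the same displacement bounds. Therefore $S_1(G\cap M)$ contains $G\cap M'$, where $M'$ is defined like $M$ with doubled margins. A union bound shows that $M'$ fails with probability at most $2n^{-4}$.

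*The density along the curve.* Consider the probability law under which $b$ is generated from $x^{(j)}+\alpha z$. Let $f_\alpha$ be its density pulled back to $G\cap M$ by $S_\alpha$, including the Jacobian. All integrals below are over $G\cap M$ and include the sum over $i$. Injectivity gives

$$\int f_\alpha\le1\qquad(0\le\alpha\le n^6).\tag{12}$$

Also $\int f_0\,F\circ S_1=\mathbb E_j[\mathbf 1_{G\cap M}F\circ S_1]$, while $\int f_1\,F\circ S_1$ differs from $\mathbb EF$ by at most $2n^{-4}$. It remains to bound $\int|f_1-f_0|$.

The density of $(\xi,A)$ is constant. By (11), no factor $\varphi$ in (6) varies with $\alpha$. Each difference $K(A_\alpha)-K(A)$ is $\alpha/(1+\alpha\beta)$ times a fixed matrix of rank at most 2. Consequently,

$$f_\alpha=|P(\alpha)|\,(1+\alpha\beta)^{-(m-\dim Y_t+2qt)},$$

where $P$ is a polynomial in $\alpha$ of degree at most $2qt\le n/8$, with coefficients depending on the sample point. The last factor lies within $2n^8\lambda$ of 1. So (12) gives $\int|P(\alpha)|\le2$ on $[0,n^6]$. By interpolation, the coefficients of $P$ are integrable.

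*Markov's inequality.* The function

$$Q(\alpha)=\int\operatorname{sign}\big(P(1)-P(0)\big)\,P(\alpha)$$

is a polynomial of degree at most $n/8$, with $|Q|\le2$ on $[0,n^6]$. Markov's inequality states that a polynomial of degree at most $D$ satisfies $\max|Q'|\le(2D^2/R)\max|Q|$ on an interval of length $R$. Hence

$$\int|P(1)-P(0)|=Q(1)-Q(0)\le n^{-4}.$$

It follows that $\int|f_1-f_0|\le n^{-4}+4n^8\lambda$. The total error is at most $n^{-3}$. □

### 4.2. Upper bound for $J_t$

A single query may advance $J_t$ considerably, so we amortize with

$$V_t=J_t+\frac2\rho\,\Phi(Y_t,J_t).$$

**Lemma 8.** *There is a constant $C_1$, depending only on $\kappa$, such that $\mathbb EJ_T\le C_1q(T+1)$.*

*Proof.* We use the following observation. If a subspace of $\mathbb R^n$ has dimension at most $2n/3$, the squared distances of $e_1,\dots,e_n$ from it sum to at least $n/3$. Therefore

$$\text{at least }n/9\text{ of these distances are at least }1/2.\tag{13}$$

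In particular, $\mathbb EV_0=\mathbb EJ_0\le9q$. It suffices to prove $\mathbb E(V_{t+1}-V_t)=O(q)$ for $t<T$, with constants depending only on $\kappa$.

If $J_t=k$, Lemma 5 bounds the increment by $12q/\rho$. For $j<k$, Lemma 7 lets us analyze the event $\{J_t=j\}$ by sampling from $\Pr_j$ and answering the next query with the matrix $A_1$ of (10).

Work on $\{J_t=j\}\cap M$, and condition on everything except the tail, including the noise of the next query. Both $K(A)$ and $K(A_1)$ are almost surely nonsingular, the latter because $S_1$ and its inverse preserve null sets.

*Form of the answers.* By (8), $A\delta=LAz$ for a matrix $L$ independent of the tail. By (10), a solution of $K(A_1)\binom uy=g$ satisfies

$$\binom uy=K(A)^{-1}\Big[g+a_1K^1\binom{LAz}{0}+a_2K^1\binom0w\Big]$$

for some scalars $a_1,a_2$. Here $g$ includes its noise.

Thus all $q$ solutions lie in the sum of a fixed space of dimension at most $q+1$ and a line. The line is spanned by a fixed linear image of $Az\in\mathbb R^m$. It follows that there are subspaces $U^\circ\supseteq U_t$ and $Y^\circ\supseteq Y_t$, and a linear map $N:\mathbb R^m\to(Y^\circ)^\perp$, all independent of the tail, such that

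$$\begin{aligned}&U_{t+1}\subseteq U^\circ,&&\dim U^\circ\le m+q(t+1)+1,\\&Y_{t+1}\subseteq Y':=Y^\circ+\mathbb R\,NAz,&&\dim Y^\circ\le\dim Y_t+q+1.\end{aligned}\tag{14}$$

We now expose the tail one term at a time, in three phases. Each stopping index below is set to $k$ if its condition is not met earlier.

*Phase 1: locating $Y'$.* Write $z^{(l)}=x^{(l)}-x^{(j)}$. Let $l_1>j$ be the first multiple $l$ of $q$ with

$$\|NAz^{(l)}\|\ge\lambda_l\|N\|/(4n).$$

Apply Lemma 4(a) to a top right singular vector of $N$. It shows that $\|NAe_{i_l}\|\ge\|N\|/n$ with probability at least $\rho$. In that case, whatever the earlier terms are, the values of $\xi_l$ violating the displayed inequality form an interval of length at most $1/2$. Hence $\mathbb E(l_1-j)\le2q/\rho$.

Put $\tilde Y=Y^\circ+\mathbb R\,NAz^{(l_1)}$, which is determined by the terms exposed so far. By (4),

$$\|NA(z-z^{(l_1)})\|\le n^2\lambda\,\|NAz^{(l_1)}\|.$$

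So an isometry from $Y'$ onto $\tilde Y$ moves unit vectors by at most $2n^2\lambda$. If $N=0$, the two spaces coincide.

Since $\|\bar AE_l\|\le\sqrt n$, corresponding values $\varsigma_r$ of these spaces differ by at most $n^3\lambda$. Each term of $\Phi$ is $n^2$-Lipschitz in $\varsigma_r$. Using Lemma 5(b), we obtain for every $l$

$$\varsigma_1(Y_{t+1},l)\ge\varsigma_1(\tilde Y,l)-n^3\lambda,\qquad\Phi(Y_{t+1},l)\le\Phi(\tilde Y,l)+1.\tag{15}$$

*Phase 2: the second condition in (7).* Let $l_2$ be the first $l\ge l_1$ with $\varsigma_1(\tilde Y,l+1)\ge2n^{-2}$. For $l_1\le l\le l_2$, define

$$X_l=l-l_1+\frac2\rho\big(\Phi(\tilde Y,l+1)-\Phi(\tilde Y,l_1+1)\big).$$

By Lemma 5, each step multiplies the conditional expectation of $\exp(\rho X_l/2)$ by at most

$$\exp(\rho/2)\,\big(1-\rho+\rho\exp(-1)\big)\le1.$$

The maximal inequality for nonnegative supermartingales gives $\Pr(\max_lX_l\ge a)\le\exp(-\rho a/2)$. Hence $\mathbb E\max_lX_l\le2/\rho$.

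*Phase 3: the first condition in (7).* Let $l_3>l_2$ be the first multiple $l$ of $q$ with

$$\operatorname{dist}(e_{i_l},\,U^\circ+\operatorname{range}E_l)\ge1/2.$$

By (14), this subspace has dimension at most $n/2+n/16+1+k\le2n/3$. It is determined before $i_l$ is drawn. So (13) gives $\mathbb E(l_3-l_2)\le9q$.

If $l_3<k$, then (14) and (15) show that $l_3$ is good at time $t+1$. In every case, $J_{t+1}\le l_3$.

*The increment.* If $J_{t+1}\le l_1$, Lemma 5 gives $V_{t+1}-V_t\le l_1-j+12q/\rho$.

Otherwise put $l=\min\{J_{t+1}-1,l_2\}$. Then

$$J_{t+1}\le l+1+(l_3-l_2),\qquad\Phi(Y_{t+1},J_{t+1})\le\Phi(\tilde Y,l+1)+1.$$

Lemma 5 also gives $\Phi(\tilde Y,l_1+1)\le\Phi(Y_t,j)+6(q+2)$. In both cases, therefore,

$$V_{t+1}-V_t\le(l_1-j)+\max_lX_l+(l_3-l_2)+1+\frac2\rho(6q+13).$$

The expectation of the right-hand side over the tail is $O(q)$.

Finally, apply Lemma 7 to $\mathbf 1_{\{J_t=j\}}(V_{t+1}-V_t)$, averaged over the new noise and divided by its uniform bound $O(n)$. Apply it also to $\mathbf 1_{\{J_t=j\}}$. We obtain

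$$\mathbb E\big[\mathbf 1_{\{J_t=j\}}(V_{t+1}-V_t)\big]\le O(q)\big(\Pr(J_t=j)+n^{-3}\big)+O(n^{-2}).$$

Summing over $j<k$ proves the required bound on the increment. Since $J_T\le V_T$, the lemma follows. □

## 5. Iteration bounds

### 5.1. Proof of Theorem 3

*Part (i).* Put $j^*=10C_1q(T+1)$. Choose $c_0$ small enough that $j^*<k$ and that the assumptions of Section 3 hold. Lemma 8 gives $\Pr(J_T>j^*)\le1/10$.

Let $\varepsilon^*=\frac12\lambda^{10C_1(T+1)+1}$. For each multiple $j\le j^*$ of $q$, define

$$I_j=\{i:\ \hat x_i>\lambda_{j+1}/2\},$$

a set determined by the transcript. If $\|\hat x-x^*\|<\varepsilon^*$, then $I_j$ contains $i_{j+1}$ and is contained in the support of $x^*$. So success together with $J_T=j$ implies the event

$$B_j=\{J_T=j,\ |I_j|\le k,\ i_{j+1}\in I_j\}.$$

This event is invariant under $S_1$. Under $\Pr_j$, the index $i_{j+1}$ is uniform and independent of $M$, the transcript and the earlier indices. Two applications of Lemma 7 give

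$$\Pr(B_j)\le\frac kn\,{\Pr}_j\big(\{J_T=j\}\cap M\big)+n^{-3}\le\frac1{16}\Pr(J_T=j)+2n^{-3}.$$

The success probability in the noisy model is therefore at most $1/10+1/16+2n^{-2}<1/5$. By Lemma 6, it is at most $1/4$ for every algorithm with exact answers. Since $\lambda=\sigma^2$, we have $\sigma^{C_0(T+1)}<\varepsilon^*$ for a suitable $C_0$.

*Part (ii).* We use iterative refinement; see [7] for its use in LO. Put $x^0=0$. Given $x^t$, obtain $Ax^t$ from one query and let $x^{t+1}$ minimize

$$e^Tx+2\sqrt n\,\|\bar A(x-x^t)+Ax^t-b\|\qquad\text{over }x\ge0.$$

The vector inside the norm equals $\bar A(x-x^*)+r$, where $r=(A-\bar A)(x^t-x^*)$. With $h=x^{t+1}-x^*$, comparison with $x^*$ gives

$$e^Th+2\sqrt n\|\bar Ah\|\le4\sqrt n\|r\|.$$

By (5),

$$\|h\|\le\frac{8n\sigma}{\kappa}\|x^t-x^*\|\le\sqrt\sigma\,\|x^t-x^*\|.$$

This proves the first assertion. For the second, the $m$ products $A^Te_i$ reveal $A$. □

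### 5.2. Proof of Theorem 2

*The lower bound.* Put $m'=\lfloor d/3\rfloor$, $n'=2m'$ and $\sigma=(n')^{-20}$. Take $(B,b',x^*)$ from the distribution of Theorem 3 in dimensions $m'\times n'$, with Kashin's absolute constant $\kappa$. Define

$$A=\begin{pmatrix}B&-B&0&0\\0&0&I_{m-m'}&0\end{pmatrix},\qquad b=\binom{b'}0,\qquad c=e,$$

where the last block has $n-m-3m'\ge0$ columns.

The singular values of $A$ lie in $[1,2]$. By Lemma 4, $(x^*,0,0,0)$ is optimal. There is an optimal dual vector whose second block is zero, and its slacks lie in $[0,2]$. By complementarity, the problem belongs to $\mathcal C(m,n)$.

A query to $A$ is a single query to $B$. Take the difference of the first two blocks of the primal unknown as $u$, and the first block of the dual unknown as $y$. The rest are additional unknowns in the sense of Section 2.2.

Consider an $\varepsilon$-optimal triple with $\varepsilon\le1/4$. Let $x^+,x^-$ be its first two primal blocks, let $y'$ be its first dual block, and put $\hat x=x^+-x^-$. The residual bounds give $\|B\hat x-b'\|\le\varepsilon$ and $\|B^Ty'\|_\infty\le1+\varepsilon$. In particular, $\|y'\|\le2\sqrt{n'}$. The bound on the gap now yields

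$$(1-\varepsilon)\|\hat x\|_1\le\varepsilon+y'^TB\hat x\le(1+\varepsilon)\|x^*\|_1+3\sqrt{n'}\,\varepsilon.$$

Hence $\|\hat x\|_1-\|x^*\|_1\le7\sqrt{n'}\varepsilon$, and Lemma 4(b) gives $\|\hat x-x^*\|\le36\varepsilon/\kappa$.

Suppose that the asserted lower bound fails. Then $q(T+1)<c_1d$ and $\varepsilon<d^{-(T+1)/c_1}$. For sufficiently small $c_1$, these inequalities imply

$$\varepsilon\le\tfrac14,\qquad q(T+1)\le c_0n',\qquad36\varepsilon/\kappa\le\sigma^{C_0(T+1)}.$$

This contradicts Theorem 3(i).

*The upper bound.* If $d=m$, read the rows of $A$. Otherwise, project $n-m$ independent Gaussian vectors $g$ onto $\ker A$ by solving $u+A^Ty=g$, $Au=0$. This takes $\lceil d/q\rceil$ queries and gives a basis of $\ker A$ almost surely.

One more query gives a solution of $Ax=b$. The affine spaces of feasible $x$ and $s$ are then known, so an optimal pair can be computed without queries. A final query recovers $y$. □

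## 6. Concluding remarks

Theorem 2 applies to the algorithm of [4] under any rule for choosing $p$, $\theta$ and the number of centering steps, including random rules and values $p>1$. It applies equally to higher-order, active-set and reweighted least-squares methods when their linear systems and products are counted. Quadratic convergence to a center is unaffected. What the theorem excludes is a worst-case rate of convergence to optimality faster than $d^{-O(T)}$ during the first $\Omega(d/q)$ iterations.

The results have three limitations.

1. They concern real data and black-box access. They do not bound running time, and they do not cover methods that work directly on the exact entries of $A$ or of a full inverse, such as [8].
2. Right-hand sides that depend on an earlier answer count as a new query, even if the same factorization is reused.
3. On the full class $\mathcal C(m,n)$, the bound is shown to be tight only when $\log(1/\varepsilon)\ge(d/q)\log d$. At moderate accuracy it is far below the $O(\sqrt n\log(n/\varepsilon))$ bound of path-following methods [18]. We do not determine whether randomization can lower the exponent $1/2$ in that range.
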